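# Private Stochastic Gradient MCMC with Square-Summable Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) injects noise at every iteration, and this noise can make its whole trajectory differentially private. The theorem of Li, Chen, Liu and Carin, and its later refinements, require the sum of the step sizes to be bounded. Convergence of the sampler requires that sum to diverge. We show that the conflict can be removed, without changing the update, by drawing the prior at random and keeping it secret. For sufficiently smooth models, convex or not, privacy is then governed by the sum of the *squared* step sizes. Over $T$ iterations the admissible fixed step size grows from order $T^{-1}$ to $T^{-1/2}$, and with a square-summable schedule the sampler may run forever and release every iterate. The earlier theorem is the special case of a deterministic prior. Lower bounds show that the randomization is necessary and that the leading constants in our moment bound are optimal.

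## 1 Introduction

Bayesian models are often fitted to sensitive records, and posterior samples carry information about those records. Differential privacy (DP) limits this information. Stochastic gradient MCMC (SG-MCMC) suits DP well, because it reads only a minibatch per iteration and already adds Gaussian noise.

Wang et al. (2015) proved that SGLD is private when its step sizes are small. Li et al. (2017) enlarged the range using the moments accountant of Abadi et al. (2016). For $N$ records and gradients clipped to norm $L$, their main theorem gives $(\epsilon,\delta)$-DP, under some side conditions, when

$$\eta_t<\frac{\epsilon^2N\,t^{-1/3}}{c_2^2L^2T^{2/3}\log(1/\delta)}.\tag{1}$$

Later work made this accounting numerically or asymptotically exact (Koskela et al., 2020; Bu et al., 2020; Ge et al., 2026). All of these guarantees place a finite budget on $\sum_t\eta_t$. The classical conditions for SGLD, however, are $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$ (Welling and Teh, 2011). A private chain must therefore stop after a fixed amount of diffusion time, whether or not it has mixed.

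Another line of work obtains guarantees that are uniform in time by releasing only the last iterate (Chourasia et al., 2021; Altschuler and Talwar, 2022; Bertazzi et al., 2025). It yields one sample, whereas MCMC is run to obtain many.

In this paper we release all iterates and replace the budget on $\sum_t\eta_t$ by a budget on $\sum_t\eta_t^2$. A record affects the chain in two ways: it shifts the mean of the stochastic gradient, and it changes the fluctuations around that mean. The shift is the same function of the parameter at every iteration, so one random perturbation of the prior can hide it for all time. The fluctuations cost only $O(\eta_t^2)$ per iteration.

The main theorem holds for every model with clipped gradients. The size of the gain depends on how well the random prior can imitate one record, and we quantify this for logistic regression and for smooth non-convex models. With a deterministic prior, no such gain is possible even in a Gaussian location model.

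## 2 Preliminaries

The dataset is $X=(d_1,\dots,d_N)$ and the parameter is $\theta\in\mathbb R^r$. The expected minibatch size is $\tau\in[1,N]$, and $q=\tau/N$. We write

$$S_1=\sum_{t\le T}\eta_t,\quad S_2=\sum_{t\le T}\eta_t^2,\quad \ell=\log\frac2\delta,\quad K=\max\Big\{2,\log\frac1q\Big\}.$$

Throughout, $0<\delta\le1/2$ and $0<\epsilon\le\ell$.

### 2.1 Differential Privacy

**Definition 1.** Two datasets are *adjacent* if one is obtained from the other by replacing a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\epsilon\Pr(\mathcal M(X')\in E)+\delta$ for all adjacent $X,X'$ and all events $E$.

### 2.2 Moments Accountant Method

For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$ be the Rényi divergence. It adds over independent components, does not increase under post-processing, and is weakly lower semicontinuous (van Erven and Harremoës, 2014). Also $D_\alpha(\mathcal N(v,I)\|\mathcal N(0,I))=\alpha\|v\|^2/2$. By the Cameron–Martin theorem, this formula holds for infinite Gaussian sequences when $v$ is square-summable.

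We use a standard form of the accountant in which the cost of a step may depend on the past (cf. Feldman and Zrnic, 2021).

**Lemma 1.** *Let $\mathbb P,\mathbb Q$ be laws of $(o_0,\dots,o_T)$. Suppose that the two conditional laws of $o_t$ given the past are equivalent and have divergence $D_\alpha\le\alpha M_t/2$, where $M_t$ is a function of the past. Put $M=\sum_tM_t$. Then $D_\alpha(\mathbb P\|\mathbb Q)\le\frac\alpha2\sup M$, and for every event $E$,*

$$\mathbb P(E)\le e^\epsilon\mathbb Q(E)+\mathbb P(\alpha M>\epsilon)+e^{-(\alpha-1)\epsilon/2}.$$

*Proof.* Let $\Lambda=\log(d\mathbb P/d\mathbb Q)$. Successive conditioning gives $\mathbb E_{\mathbb P}\,e^{(\alpha-1)(\Lambda-\alpha M/2)}\le1$, which proves the first claim. For the second, $\mathbb P(E)\le e^\epsilon\mathbb Q(E)+\mathbb P(\Lambda>\epsilon)$. On $\{\Lambda>\epsilon,\ \alpha M\le\epsilon\}$ we have $\Lambda-\alpha M/2>\epsilon/2$, and Markov's inequality applies. ∎

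### 2.3 Stochastic Gradient Markov Chain Monte Carlo

Let $g(\theta,d)$ be $\nabla_\theta\log p(d\mid\theta)$ clipped to norm $L$.

**Algorithm 1 (SGLD).** Given a prior $p$ and a fixed starting point $\theta_1$, for $t=1,\dots,T$:

1. Form $J_t$ by including each record independently with probability $q$.
2. Draw $z_t\sim\mathcal N(0,\kappa\eta_tI/N)$.
3. Compute and release
$$\theta_{t+1}=\theta_t+\eta_t\Big(\frac{\nabla\log p(\theta_t)}N+\frac1\tau\sum_{i\in J_t}g(\theta_t,d_i)\Big)+z_t.$$

Li et al. take $\kappa=1$, while $\kappa=2$ targets the untempered posterior. Our privacy results hold for both values. They also allow each iterate to be projected onto a closed convex set $\Theta\ni\theta_1$. Unless stated otherwise, $\Theta=\mathbb R^r$.

**Definition 2 (Random prior).** Fix a prior $p_0$ and finitely or countably many $C^1$ functions $\psi_j$. For a sequence $h$, write $f_h=\sum_jh_j\psi_j$. The *random prior* is $p\propto p_0e^{f_G}$, where $G$ is a sequence of independent standard normal variables, drawn once and never released. We require that $f_G$ and its termwise gradient converge locally uniformly almost surely.

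The same convergence then holds for every square-summable $h$, since $G$ and $G+h$ have equivalent laws. The random prior does not depend on the data. With no functions $\psi_j$ it equals $p_0$. With $p_0$ Gaussian and $f_G=s\langle G,\theta\rangle$, it is a Gaussian prior with a secret mean.

## 3 Privacy Analysis for Stochastic Gradient Langevin Dynamics

We first give the step size bounds, then show that they cannot be improved, and finally bound the effect of the random prior on the posterior.

### 3.1 Step size bounds

If $X'$ is obtained from $X$ by replacing $d$ with $d'$, define the *residual*

$$\rho_h(\theta)=g(\theta,d)-g(\theta,d')-\nabla f_h(\theta).$$

It is the part of the change in the data that a shift $h$ of the prior does not absorb.

**Theorem 2.** *Let $T\le\infty$. Algorithm 1 with a random prior is $(\epsilon,\delta)$-DP, with all iterates released, if:*

1. *$\displaystyle\eta_t\le\frac{\tau^2}{30NL^2}\min\Big\{1,\frac{K\epsilon}\ell\Big\}$ for all $t$;*
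2. *$\displaystyle S_2\le\frac{\epsilon^2\tau^2}{112L^4\ell}$;*
3. *for each ordered adjacent pair $(X,X')$ there is an $h$ with $\|h\|\le\epsilon/(3\sqrt\ell)$ such that the run on $X$ satisfies, with probability at least $1-\delta/2$,*
$$R:=\sum_{t\le T}\eta_t\|\rho_h(\theta_t)\|^2\le\frac{\epsilon^2N}{18\ell}.$$

*Proof.* See Appendix B. ∎

**Remark 1.** For a deterministic prior take $h=0$, so that $\|\rho_0\|\le2L$. Condition 3 holds if $S_1\le\epsilon^2N/(72L^2\ell)$, and this bound together with condition 1 implies condition 2. Now use $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$ and $\ell\le2\log(1/\delta)$. Both requirements then follow from (1) with $c_2^2=216$ and from the side condition $\epsilon<c_1q^2T^{2/3}$ of Li et al. with $c_1=3$. In our range of $(\epsilon,\delta)$, Theorem 2 therefore contains their theorem, without its lower bound on the step size.

We say that the random prior *covers* the model if, for all $d,d'$, some $h$ with $\|h\|\le\epsilon/(3\sqrt\ell)$ gives $\rho_h=0$ on $\Theta$. Condition 3 then holds for every schedule. Section 4.3 constructs covering priors for all sufficiently smooth models on bounded domains.

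**Corollary 3.** *Suppose that the prior covers the model and condition 1 holds. Then Algorithm 1 with $\eta_t=\eta_1t^{-\gamma}$ is $(\epsilon,\delta)$-DP whenever $\eta_1$ is at most the last entry of the corresponding row below.*

| Schedule | Deterministic prior (order of the bound) | Covering prior |
|---|---|---|
| $\gamma=0$ | $\dfrac{\epsilon^2N}{L^2\ell\,T}$ | $\dfrac{\epsilon\tau}{11L^2\sqrt\ell\;T^{1/2}}$ |
| $\gamma=1/3$ | $\dfrac{\epsilon^2N}{L^2\ell\,T^{2/3}}$ | $\dfrac{\epsilon\tau}{19L^2\sqrt\ell\;T^{1/6}}$ |
| $1/2<\gamma<1$ | $\dfrac{\epsilon^2N}{L^2\ell\,T^{1-\gamma}}$ | $\dfrac{\epsilon\tau}{11L^2\sqrt{\ell\,\zeta(2\gamma)}}$, including $T=\infty$ |

*Proof.* The sum $\sum_{t\le T}t^{-2\gamma}$ is at most $T$, $3T^{1/3}$ and $\zeta(2\gamma)$ respectively. ∎

Theorem 2 rests on the following moment bound, which we state separately because its constants are sharp.

**Theorem 4.** *Let $\alpha\ge2$ and $\omega\in(0,1)$. Put $u=NL^2\max_t\eta_t/((1-\omega)\kappa\tau^2)$ and assume $\alpha u\le K/2$. For finite $T$ and every square-summable $h$, the laws of the trajectories on $X$ and $X'$ satisfy*

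$$D_\alpha\le\frac\alpha2\left[\|h\|^2+\frac{\sup_\Theta\|\rho_h\|^2}{\omega\kappa N}\,S_1+\frac{e^{2u+5\alpha u/K}}{(1-\omega)^2}\cdot\frac{(1-q)^2L^4}{\kappa^2\tau^2}\,S_2\right].$$

*Proof.* See Appendix B. ∎

The last term comes from a bound for the *centered* subsampled Gaussian mechanism. The usual, uncentered mechanism has divergence of order $\alpha q^2u$. Centering gains a further factor of $u$.

**Lemma 5.** *Let $B\sim\mathrm{Bernoulli}(q)$ and $Z\sim\mathcal N(0,I)$ be independent, and let $P_a$ be the law of $(B-q)a+Z$. If $\|a\|^2,\|b\|^2\le u$, $\alpha\ge2$ and $\alpha u\le K/2$, then*

$$D_\alpha(P_a\|P_b)\le\frac\alpha2\,q^2(1-q)^2u^2\,e^{2u+5\alpha u/K}.$$

*Proof.* See Appendix A. ∎

### 3.2 Optimality

Consider the *linear model* $g(\theta,d)=d$ on $\mathbb R^2$, with $\|d\|\le L$. This is the Gaussian location model after its data-free term is absorbed into $p_0$. It is covered by $f_G=(6L\sqrt\ell/\epsilon)\langle G,\theta\rangle$.

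Fix $N$, $\tau<N$ and $L$, and take a sequence of finite schedules with uniformly bounded steps. We say that the sequence *leaks $\mu$* if, for some adjacent pair, there are statistics of the trajectory whose laws converge to $\mathcal N(1,4/\mu^2)$ on $X$ and to $\mathcal N(-1,4/\mu^2)$ on $X'$. For $\mu=\infty$ the limits are point masses.

**Theorem 6.** *In the linear model, let $S\in(0,\infty]$.*

*(a) If the prior is deterministic, $S_1\to S$ and $\max_t\eta_t/S_1\to0$, then the sequence leaks $\mu$, where $\mu^2=4L^2S/(\kappa N)$.*

*(b) Let $\nabla\log p-\nabla\log p_0$ have any data-independent law, Gaussian or not, on a set of bounded continuous fields that is separable in the supremum norm. If $S_2\to S$ and $\max_t\eta_t/S_2\to0$, then the sequence leaks $\mu$, where $\mu^2=(1-q)^2L^4S/(\kappa^2\tau^2)$.*

*Proof.* See Appendix C. ∎

Taking $S=\infty$ shows that a deterministic prior gives no privacy when $\sum_t\eta_t=\infty$, and that no prior in (b) gives privacy when $\sum_t\eta_t^2=\infty$.

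For finite $S$, leaking $\mu$ forces $\liminf D_\alpha\ge\alpha\mu^2/2$. The coefficients of $S_1$ and $S_2$ in Theorem 4 are therefore exact for small steps, as $\omega\to1$ and $\omega\to0$ respectively.

Finally, the limiting Gaussian pair has privacy loss $\mathcal N(\mu^2/2,\mu^2)$, so $(\epsilon,\delta)$-DP requires $\delta\ge(1-e^{-\epsilon})\Phi(-2\epsilon/\mu)$. For $\epsilon\le1$ and $\delta\le\epsilon^2/100$ this gives $\mu^2=O(\epsilon^2/\ell)$. In that range, and for $q\le1/2$, condition 2 is optimal up to an absolute constant.

**Remark 2.** Some form of covering is also necessary. Let the $G_j$ be any uncorrelated variables of unit variance. Suppose that the output has $D_2\le\mu^2$ and determines the perturbed posterior, as the output of a consistent sampler does. Let $F=\log p(d\mid\cdot)-\log p(d'\mid\cdot)$, and let $\lambda$ be a finitely supported signed measure of total mass zero. The integral of the log-posterior against $\lambda$ is a statistic of the output, so Cauchy–Schwarz gives
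$$\lambda(F)^2\le(e^{\mu^2}-1)\sum_j\lambda(\psi_j)^2.$$
By the Riesz theorem, $F=f_h+\text{const}$ for some $h$ with $\|h\|^2\le e^{\mu^2}-1$.

### 3.3 Utility Bounds

Let $\pi$ and $\pi_G$ be the posteriors under $p_0$ and under the random prior. Given $G$, Algorithm 1 with $\kappa=2$ and inactive clipping is ordinary SGLD for $\pi_G$. Write $\hat\phi_T=\sum_{t\le T}\eta_t\phi(\theta_t)/S_1$.

We say that the prior has *roughness* $\sigma$ if $\operatorname{Var}(f_G(\theta)-f_G(\theta'))\le\sigma^2\|\theta-\theta'\|^2$. The posterior has *width* $w$ if $\iint e^{\|\theta-\theta'\|^2/w^2}d\pi\,d\pi\le e$. For periodic models, measures and distances are taken on the torus.

**Proposition 7.** *(a) If $\sigma^2w^2\le2$, then $\mathbb E\,\mathrm{KL}(\pi\|\pi_G)\le\sigma^2w^2/2$, and for $|\phi|\le1$,*
$$\mathbb E(\hat\phi_T-\pi(\phi))^2\le2\,\mathbb E(\hat\phi_T-\pi_G(\phi))^2+2\sigma^2w^2.$$

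*(b) Let $\kappa=2$ and let clipping be inactive. Suppose that $\log\pi_G$ is almost surely periodic in each coordinate, with a Hölder continuous gradient. If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\hat\phi_T\to\pi_G(\phi)$ almost surely for every smooth periodic $\phi$.*

*Proof.* See Appendix D. ∎

In the regular case $w^2=O(1/N)$, and our covering priors have $\sigma^2=O(\ell/\epsilon^2)$. Privacy then adds $O(\ell/(\epsilon^2N))$ to the mean square error.

The fixed-step bound of Li et al. has a term of the same form, so we claim no gain in order for a rapidly mixing chain. Their constant, however, comes from a Poisson equation and grows with the mixing time. Ours depends only on the prior and on the width of the posterior. Slow mixing costs iterations, but it does not raise the error floor.

## 4 Examples

### 4.1 Upper Bound

Take $N=50{,}000$, $\tau=1000$, $L=1$, $\kappa=1$, $\epsilon=1$ and $\delta=10^{-5}$. Condition 1 allows $\eta_t\le0.21$, and condition 2 allows $S_2\le731$. For a deterministic prior, calibrating the Gaussian limit of Theorem 6(a) exactly gives $S_1\approx900$. The resulting numbers of iterations are as follows.

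| $\eta_t$ | Deterministic prior (Gaussian approximation) | Covering prior (guaranteed) |
|---|---|---|
| $0.1$ | $9\times10^3$ | $7.3\times10^4$ |
| $0.1\,t^{-1/3}$ | $5\times10^5$ | $1.4\times10^{13}$ |
| $0.1\,t^{-0.55}$ | $10^8$ | $\infty$ |

In the unit-variance Gaussian location model, the covering prior moves each coordinate of the posterior mean by about a tenth of a posterior standard deviation.

### 4.2 Logistic Regression

The residual needs to be small only where the chain spends its time. For a concentrated posterior, a secret prior mean is already enough for a large gain.

Suppose that each $\log p(d\mid\cdot)$ is concave and $L$-Lipschitz, with a $\beta$-Lipschitz gradient. Logistic regression with features of norm at most one has $L=1$ and $\beta=1/4$. Let $p_0=\mathcal N(0,I/(mN))$, which corresponds to ridge parameter $m>0$. Take $f_G=s\langle G,\theta\rangle$ with $s=6L\sqrt\ell/\epsilon$, and start at $\theta_1=0$.

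**Theorem 8.** *There is a $c>0$, depending only on $(m,\beta,L)$, with the following property. Suppose that $N\ge r\ell^2/(c\epsilon^2)$, $q\le c/\ell^3$, $\eta_t\le1/(m+\beta)$, and conditions 1 and 2 hold. Then Algorithm 1 is $(\epsilon,\delta)$-DP whenever*
$$S_1\le\frac{c\,\epsilon^2N^2}{r\ell^3}.$$
*Moreover, $\mathbb E\,\mathrm{KL}(\pi\|\pi_G)\le18L^2r\ell/(m\epsilon^2N)$.*

*Proof.* See Appendix E. ∎

The budget on $S_1$ grows by a factor of order $N/(r\ell^2)$. The only extra computation is to draw one Gaussian vector.

### 4.3 Neural Networks and Other Smooth Models

We now drop concavity. Let $k\ge2$ be an integer. Suppose that $\log p(d\mid\cdot)$ is $L$-Lipschitz and $C^k$, with derivatives of orders $1,\dots,k$ bounded uniformly in $d$. Assume one of the following:

- The iterates are projected onto a compact convex set $\Theta$. The bounds are then needed only on an open ball containing $\Theta$.
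- The model is $2\pi$-periodic in each coordinate, and there is no projection.

Networks with smooth activations and likelihoods, bounded data and bounded weights fit the first case. They also fit the second if each weight is written as a multiple of $\sin\theta_i$.

**Theorem 9.** *There is a constant $C$, depending only on the model and $\Theta$, such that:*

*(a) If $k>r/2+1$, the model is covered by a random prior with $\sigma^2\le C\ell/\epsilon^2$ for which $f_G$ is periodic and $\nabla f_G$ is Hölder continuous.*

*(b) For every integer $n\ge1$ there is a random prior with $\sigma^2\le C\ell\epsilon^{-2}\sum_{i=1}^ni^{\,r+1-2k}$ for which condition 3 holds whenever $S_1\le n^{2k-2}\epsilon^2N/(C\ell)$.*

*Proof.* See Appendix F. ∎

For a periodic model and a smooth positive periodic $p_0$, part (a), Corollary 3 and Proposition 7 combine as follows. The infinite trajectory is private, its averages converge to those of $\pi_G$, and $\mathbb E\,\mathrm{KL}(\pi\|\pi_G)=O(\ell/(\epsilon^2N))$ for large $N$ when $w^2=O(1/N)$.

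For $2\le k<r/2+1$, fix $(\epsilon,\delta)$ and choose $n$ so that $\sigma^2$ is a small multiple of $N$. Part (b) then raises the budget on $S_1$ from order $N$ to order $N^{r/(r+2-2k)}$. We do not claim that this exponent is optimal.

Theorem 9 concerns the dependence on $N$ and $T$. Its constant, and the cost of evaluating the prior, can grow at least exponentially with $r$.

## 5 Related Work

Guarantees for the whole SGLD trajectory come from composition (Wang et al., 2015; Li et al., 2017; Mironov et al., 2019; Koskela et al., 2020; Bu et al., 2020; Ge et al., 2026) or from a change of measure on paths (Bertazzi et al., 2025). They treat the prior as fixed, so the obstruction in Theorem 6(a) applies to them.

Perturbing the objective once is an old idea. Chaudhuri et al. (2011) add a random linear term and release the minimizer, and Watkins and Arora (2026) study gradient descent on perturbed objectives. Zhang et al. (2012) perturb polynomial coefficients. Foulds et al. (2016) perturb sufficient statistics and then sample freely.

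The closest work is Hall et al. (2013), who release a whole function by adding a Gaussian process. Our Cameron–Martin shift is their argument. For a covering prior and *full* gradients, privacy for all time follows from their result by post-processing. A minibatch trajectory is not a post-processing of the perturbed objective, and Theorem 6(b) shows that it reveals more. Their result also does not apply when the residual is nonzero.

Das et al. (2023) observed, in a convergence analysis, that minibatch noise hidden in Gaussian noise has only a second-order effect in KL divergence. Lemma 5 is a Rényi form of this effect for a single record, with the sharp constant. Remark 2 is a Hammersley–Chapman–Robbins argument, in the spirit of the lower bounds of Edmonds et al. (2020). Random priors have also been used for uncertainty estimation (Osband et al., 2018).

To our knowledge, the $\sum_t\eta_t^2$ privacy guarantee, its extension to nonzero residuals and the matching lower bound are new.

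## 6 Conclusion

The known step size bounds for private SGLD charge for a record's effect on the drift at every iteration. A secret random prior pays for this effect once. When the prior covers the model, the remaining cost is proportional to $\sum_t\eta_t^2$, so the classical schedules that make SGLD converge can also keep it private. It remains open to find priors that achieve a large gain for high-dimensional networks at a practical cost.

## A Proof of Lemma 5

We may assume $u>0$. Write $\xi=B-q$, $\nu=q(1-q)$ and $x=2\alpha u/K\le1$. The density of $P_a$ with respect to $\mathcal N(0,I)$ is
$$H_a(y)=\mathbb E_\xi\exp\big(\xi\langle a,y\rangle-\xi^2\|a\|^2/2\big).$$
Norms and expectations of functions of $y$ refer to $\mathcal N(0,I)$.

**Pointwise bounds.** For all real $t$,
$$\mathbb Ee^{t\xi}\le e^{t^2/(4K)}.\tag{2}$$
For $K=2$ this is Hoeffding's lemma. Otherwise $q<e^{-2}$, and we use the Kearns–Saul inequality (see Berend and Kontorovich, 2013):
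$$\log\mathbb Ee^{t\xi}\le\frac{(1-2q)t^2}{4\log((1-q)/q)}.$$
It implies (2), because $\log(1-q)\ge-2q\ge-2q\log(1/q)$ gives $\log((1-q)/q)\ge(1-2q)\log(1/q)$.

Expanding (2) at $t=0$ gives $\nu\le1/(2K)$. Let $W$ be the coordinate of $y$ along $a$, or any coordinate if $a=0$. By (2) and by Jensen's inequality, respectively,
$$H_a\le e^{uW^2/(4K)},\qquad H_b\ge e^{-\nu u/2}\ge e^{-u/(4K)}.\tag{3}$$

**Distance between the densities.** With $\xi'$ an independent copy of $\xi$,
$$\mathbb E[H_aH_b]=\mathbb Ee^{\xi\xi'\langle a,b\rangle}\ge1.$$
Since $\mathbb E\xi=0$ and $|\mathbb E\xi^j|\le\nu$ for $j\ge2$,
$$\mathbb EH_a^2\le1+\nu^2\sum_{j\ge2}\frac{u^j}{j!}\le1+\tfrac12\nu^2u^2e^u.$$
The same holds for $H_b$, so $\|H_a-H_b\|_2^2\le\nu^2u^2e^u$.

Let $U_\varrho F(y)=\mathbb EF(\varrho y+\sqrt{1-\varrho^2}Z)$. A Gaussian integral gives $U_\varrho H_{a/\varrho}=H_a$. Gaussian hypercontractivity (Nelson, 1973) states that $\|U_\varrho F\|_{2+x}\le\|F\|_2$ for $\varrho^{-2}=1+x$. Applying the previous bound with $(1+x)u\le2u$ in place of $u$,
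$$\|H_a-H_b\|_{2+x}^2\le\nu^2u^2(1+x)^2e^{2u}.\tag{4}$$

**The moment.** For $v>0$, Taylor's theorem gives
$$v^\alpha\le1+\alpha(v-1)+\tbinom\alpha2(v-1)^2\max(1,v)^{\alpha-2}.$$
Put $v=H_a/H_b$ and integrate against $P_b$. The linear term vanishes. By (3) and $\alpha u/(4K)=x/8$,
$$e^{(\alpha-1)D_\alpha(P_a\|P_b)}\le1+\tbinom\alpha2e^{x/8}\,\mathbb E\big[(H_a-H_b)^2e^{xW^2/8}\big].$$
Apply Hölder's inequality with exponents $(2+x)/2$ and $(2+x)/x$. Since $\mathbb Ee^{3W^2/8}=2$, the last expectation is at most $2^{x/2}\|H_a-H_b\|_{2+x}^2$. Finally,
$$e^{x/8}\,2^{x/2}(1+x)^2\le e^{5x/2}=e^{5\alpha u/K}.$$
The lemma follows from (4) and $\log(1+y)\le y$. ∎

## B Proofs of Theorems 2 and 4

Let $T<\infty$. Suppose that $X$ and $X'$ hold $d$ and $d'$ at index $i_0$, and fix $h$. We give the observer an extra variable $\Gamma$: in the run on $X$ it is $G$, and in the run on $X'$ it is $G-h$. Let $\mathbb P$ and $\mathbb Q$ be the two laws of $(\Gamma,\theta_2,\dots,\theta_{T+1})$. The laws of the trajectories are their marginals, so it suffices to compare $\mathbb P$ with $\mathbb Q$.

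The variable $\Gamma$ contributes $M_0=\|h\|^2$ in Lemma 1.

Now condition on $\Gamma$ and $\theta_1,\dots,\theta_t$, and evaluate all fields at $\theta_t$. The gradient of the log-prior is $\nabla\log p_0+\nabla f_\Gamma$ under $\mathbb P$. Under $\mathbb Q$ it has the additional term $\nabla f_h$. Put $B=\mathbf 1\{i_0\in J_t\}$ and
$$V=\theta_t+\frac{\eta_t}N\big(\nabla\log p_0+\nabla f_\Gamma+\nabla f_h+g(\theta_t,d')\big)+\frac{\eta_t}\tau\sum_{i\in J_t\setminus\{i_0\}}g(\theta_t,d_i).$$
Split $z_t=z'+z''$ into independent Gaussians with covariances $\omega\kappa\eta_tI/N$ and $(1-\omega)\kappa\eta_tI/N$. Since $B/\tau=1/N+(B-q)/\tau$, the next iterate, before any projection, is
$$V+\Big[\frac{\eta_t}N\rho_h(\theta_t)+z'\Big]+\Big[\frac{\eta_t}\tau(B-q)g(\theta_t,d)+z''\Big]\quad\text{under }\mathbb P,$$
$$V+\big[z'\big]+\Big[\frac{\eta_t}\tau(B-q)g(\theta_t,d')+z''\Big]\quad\text{under }\mathbb Q.$$

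In each line the three summands are independent, and $V$ has the same law in both lines. The first brackets differ by a shift of a Gaussian. After division by the standard deviation of $z''$, the second brackets are the pair in Lemma 5, with
$$\|a\|^2,\|b\|^2\le\frac{NL^2\eta_t}{(1-\omega)\kappa\tau^2}\le u.$$
By additivity, post-processing and $qN=\tau$, Lemma 1 applies with
$$M_t=\frac{\eta_t\|\rho_h(\theta_t)\|^2}{\omega\kappa N}+\frac{e^{2u+5\alpha u/K}}{(1-\omega)^2}\cdot\frac{(1-q)^2L^4\eta_t^2}{\kappa^2\tau^2}.$$
Its first claim proves Theorem 4.

For Theorem 2, take $\omega=1/2$ and $\alpha=1+2\ell/\epsilon\in[3,3\ell/\epsilon]$. Condition 1 gives $u\le1/15$ and $\alpha u\le K/5$. Hence
$$M\le\|h\|^2+\frac{2R}N+\frac{4e^{17/15}L^4S_2}{\tau^2}.$$
Since $36e^{17/15}<112$, conditions 2 and 3 make each of the three terms at most $\epsilon^2/(9\ell)$, with $\mathbb P$-probability at least $1-\delta/2$. On that event $\alpha M\le\epsilon$. Lemma 1 gives
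$$\mathbb P(E)\le e^\epsilon\mathbb Q(E)+\delta/2+e^{-\ell}=e^\epsilon\mathbb Q(E)+\delta.$$

If $T=\infty$, this inequality holds for every event that depends on finitely many iterates. Such events approximate every measurable event in $(\mathbb P+\mathbb Q)$-measure, so it holds for all events. ∎

## C Proof of Theorem 6

Let all records be zero except one, which equals $d$. Write $b=\nabla\log p-\nabla\log p_0$ and $A=(b+d)/N$. Let $B_t$ indicate that the nonzero record is in $J_t$, and put $\xi_t=B_t-q$. From the trajectory the observer can compute
$$Y_t:=\theta_{t+1}-\theta_t-\frac{\eta_t}N\nabla\log p_0(\theta_t)=\eta_tA(\theta_t)+\frac{\eta_t}\tau\xi_td+\sqrt{\kappa\eta_t/N}\,Z_t,$$
where the $Z_t$ are independent standard normal vectors.

**(a)** Here $b=0$. Take $d=\pm Le_1$. The statistic $\frac N{LS_1}\sum_tY_{t,1}$ is the sum of $\pm1$, a centered Gaussian of variance $\kappa N/(L^2S_1)$, and a centered term of variance $O(S_2/S_1^2)$. The first variance tends to $4/\mu^2$. The second is $O(\max_t\eta_t/S_1)$, which tends to zero.

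**(b)** Take $d=Le_1$ in $X$ and $d=Le_2$ in $X'$. For $j\in\{1,2\}$ and a bounded continuous function $\varphi$, define
$$Q_j(\varphi)=\frac1{S_2}\sum_t\Big[(Y_{t,j}-\eta_t\varphi(\theta_t))^2-\frac{\kappa\eta_t}N\Big].$$
Put $a_j=\langle d,e_j\rangle/\tau$, $\nu=q(1-q)$ and $x_t=A_j(\theta_t)-\varphi(\theta_t)$. Expanding the square gives
$$Q_j(\varphi)=\nu a_j^2+W_j+\frac1{S_2}\sum_t\eta_t^2x_t^2+E_j(\varphi),$$
where
$$W_j=\frac\kappa{NS_2}\sum_t\eta_t(Z_{t,j}^2-1),$$
$$E_j(\varphi)=\frac1{S_2}\sum_t\Big[\eta_t^2a_j^2(\xi_t^2-\nu)+2\eta_t^2x_ta_j\xi_t+2\eta_t^{3/2}\sqrt{\kappa/N}\,(x_t+a_j\xi_t)Z_{t,j}\Big].$$

Given $b$, the $x_t$ are bounded and predictable, so the summands of $E_j(\varphi)$ are martingale differences. Its conditional second moment is therefore $O(\sum_t\eta_t^3/S_2^2)=O(\max_t\eta_t/S_2)$. Hence $E_j(\varphi)\to0$ in probability.

Choose $\varphi_1,\varphi_2,\dots$ dense, in the supremum norm, among the possible values of $A_1$ and $A_2$ under either dataset. Then
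$$\Big|\min_{i\le n}Q_j(\varphi_i)-\nu a_j^2-W_j\Big|\le\min_{i\le n}\|A_j-\varphi_i\|_\infty^2+\max_{i\le n}|E_j(\varphi_i)|.$$
The first term on the right does not depend on the schedule, and tends to zero almost surely as $n\to\infty$. The second tends to zero in probability for each fixed $n$. If $n$ grows slowly enough along the sequence of schedules, then under both datasets
$$\min_{i\le n}Q_1(\varphi_i)-\min_{i\le n}Q_2(\varphi_i)=\pm\frac{\nu L^2}{\tau^2}+W_1-W_2+o_P(1).$$

The variable $W_1-W_2$ is centered, with variance $4\kappa^2/(N^2S_2)$. If $S=\infty$, it tends to zero. If $S<\infty$, then $\max_t\eta_t\to0$, and it is asymptotically normal by Lyapunov's theorem. After division by $\nu L^2/\tau^2$, the limiting means are $\pm1$ and the limiting variance is
$$\frac{4\kappa^2\tau^4}{\nu^2L^4N^2S}=\frac{4\kappa^2\tau^2}{(1-q)^2L^4S}=\frac4{\mu^2}.\qquad∎$$

## D Proof of Proposition 7

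**(a)** Since $\pi_G\propto\pi e^{f_G}$, Jensen's inequality gives
$$\mathrm{KL}(\pi\|\pi_G)=\log\pi(e^{f_G})-\pi(f_G)\le\log\iint e^{f_G(\theta)-f_G(\theta')}d\pi\,d\pi.$$
Take the expectation over $G$ and move it inside the logarithm. Then use the concavity of $y\mapsto y^{\sigma^2w^2/2}$:
$$\mathbb E\,\mathrm{KL}(\pi\|\pi_G)\le\log\iint e^{\sigma^2\|\theta-\theta'\|^2/2}d\pi\,d\pi\le\sigma^2w^2/2.$$
Pinsker's inequality gives $(\pi(\phi)-\pi_G(\phi))^2\le2\,\mathrm{KL}(\pi\|\pi_G)$, and the error bound follows.

**(b)** We use the Poisson equation method of Mattingly et al. (2010). Fix $G$, and let $\mathcal L=N^{-1}(\Delta+\nabla\log\pi_G\cdot\nabla)$. By the Fredholm alternative and Schauder theory on the torus, $\mathcal Lv=\phi-\pi_G(\phi)$ has a solution $v\in C^{2,\gamma}$ for some $\gamma\in(0,1)$. Taylor's theorem gives
$$v(\theta_{t+1})-v(\theta_t)=\eta_t\big(\phi(\theta_t)-\pi_G(\phi)\big)+O(\eta_t^{1+\gamma/2})+m_t,$$
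where the $m_t$ are martingale differences of variance $O(\eta_t)$.

Sum over $t\le T$ and divide by $S_1$. The left side tends to zero because $v$ is bounded. The error term tends to zero because $\eta_t\to0$. The martingale term tends to zero almost surely by Kronecker's lemma, since $\sum_t\eta_t/(\eta_1+\dots+\eta_t)^2<\infty$. ∎

## E Proof of Theorem 8

We verify condition 3. Below, $C$ depends only on $(m,\beta,L)$, and $c\le1$. Put $p=2\ell\ge2$, and write $\|V\|_p=(\mathbb E\|V\|^p)^{1/p}$.

Let $U(\theta)=\frac m2\|\theta\|^2-\frac1N\sum_i\log p(d_i\mid\theta)$ be the potential for $X$. It is $m$-strongly convex, and its minimizer $\theta^*$ has norm at most $L/m$. Choose
$$h=\big(g(\theta^*,d)-g(\theta^*,d')\big)/s.$$
Then $\|h\|\le2L/s=\epsilon/(3\sqrt\ell)$ and $\|\rho_h(\theta)\|\le2\beta\|\theta-\theta^*\|$.

Let $\theta_G$ solve $\nabla U(\theta_G)=sG/N$. Strong convexity, $\|G\|_p^2\le pr$ and the lower bound on $N$ give
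$$y:=\|\theta_G-\theta^*\|_p^2\le\frac{s^2pr}{m^2N^2}\le\frac CN.$$

The update is $\theta_{t+1}=\theta_t-\eta_t(\nabla U(\theta_t)-sG/N)+\zeta_t$, where $\zeta_t$ is centered given $G$ and the past. Since $\eta_t\le1/(m+\beta)$, the deterministic part contracts towards $\theta_G$ by a factor $1-m\eta_t$.

We use two known inequalities for random vectors in Euclidean space, both for $p\ge2$.

- If $\mathbb E[W\mid V]=0$, then $\|V+W\|_p^2\le\|V\|_p^2+(p-1)\|W\|_p^2$ (Ricard and Xu, 2016).
- If the $W_i$ are independent and centered with $\|W_i\|\le L$, then $\|\sum_iW_i\|_p\le C_0\big((p\sum_i\mathbb E\|W_i\|^2)^{1/2}+pL\big)$ for an absolute constant $C_0$ (Pinelis, 1994).

The second inequality, applied conditionally to the minibatch, gives $\|\zeta_t\|_p^2\le C(pr\eta_t/N+p^2\eta_t^2/\tau)$. By the first, $x_t=\|\theta_t-\theta_G\|_p^2$ satisfies $x_1\le C$ and
$$x_{t+1}\le(1-m\eta_t)x_t+C\big(\ell^2r\eta_t/N+\ell^3\eta_t^2/\tau\big).$$
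Summing over $t$ bounds $m\sum_t\eta_tx_t$. By Minkowski's inequality,
$$\|R\|_\ell\le8\beta^2\sum_t\eta_t(x_t+y)\le C\Big(1+\frac{\ell^2rS_1}N+\frac{\ell^3S_2}\tau\Big)\le\frac{Cc\,\epsilon^2N}\ell.$$
In the last step, the three terms are bounded using the assumption on $N$, the assumption on $S_1$, and condition 2 with $q\le c/\ell^3$. Markov's inequality gives $\Pr(R>e\|R\|_\ell)\le e^{-\ell}=\delta/2$. Condition 3 therefore holds for small enough $c$.

Finally, $\pi$ is $mN$-strongly log-concave, so $\log\pi(e^{\langle v,\cdot\rangle})-\pi(\langle v,\cdot\rangle)\le\|v\|^2/(2mN)$ for every $v$. Taking $v=sG$ gives $\mathbb E\,\mathrm{KL}(\pi\|\pi_G)\le s^2r/(2mN)$, which is the stated bound. ∎

## F Proof of Theorem 9

Let $F=\log p(d\mid\cdot)-\log p(d'\mid\cdot)$. Clipping is inactive, so $\rho_h=\nabla F-\nabla f_h$.

In the projected case, subtract $F(\theta_1)$, multiply by a fixed smooth cutoff equal to one near $\Theta$, and extend periodically from a large cube. This preserves $\nabla F$ on $\Theta$, and the size of the period affects only constants. We may therefore assume that $F$ is $2\pi$-periodic. Parseval's identity gives
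$$\sum_{j\in\mathbb Z^r}\|j\|^{2k}|\hat F(j)|^2\le C\quad\text{uniformly in }d,d'.\tag{5}$$

Take as basis functions $s\|j\|^{-k}\cos\langle j,\theta\rangle$ and $s\|j\|^{-k}\sin\langle j,\theta\rangle$, for one $j$ from each pair $\pm j$ with $0<\|j\|\le n$. By (5), any real mean-zero function with these frequencies, whose Fourier coefficients are at most $|\hat F(j)|$ in modulus, equals $f_h$ for some $h$ with $\|h\|\le C_1/s$. Set $s=3C_1\sqrt\ell/\epsilon$. The roughness satisfies
$$\sigma^2\le s^2\sum_{0<\|j\|\le n}\|j\|^{2-2k}\le\frac{C\ell}{\epsilon^2}\sum_{i=1}^ni^{\,r+1-2k}.$$

**(a)** If $k>r/2+1$, take $n=\infty$. Then $\sum_{j\ne0}\|j\|^{2-2k+\gamma}<\infty$ for some $\gamma>0$. By Kolmogorov's criterion and the Itô–Nisio theorem, $f_G$ and its gradient series converge uniformly almost surely, and $\nabla f_G$ is Hölder continuous. The choice $f_h=F-\hat F(0)$ gives $\rho_h=0$.

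**(b)** Fix a smooth even function $\chi:\mathbb R^r\to[0,1]$ that is supported in the unit ball and equals one near the origin. Take
$$f_h(\theta)=\sum_{j\ne0}\chi(j/n)\hat F(j)e^{i\langle j,\theta\rangle}.$$
Then $\nabla f_h(\theta)=\int\nabla F(\theta-y/n)\,\check\chi(y)\,dy$, where $\check\chi$ is the inverse Fourier transform of $\chi$. This is a Schwartz function with integral one, and all its moments of positive order vanish. Expand $\nabla F(\theta-y/n)$ to degree $k-2$ in $y/n$. The remainder is at most $C\|y/n\|^{k-1}$, so $\sup_\theta\|\rho_h(\theta)\|\le Cn^{1-k}$. Hence $R\le C^2n^{2-2k}S_1$ on every trajectory, and condition 3 follows after enlarging $C$. ∎
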